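# Generic Regularity And The Limits Of Model Reduction For Two-Phase Darcy Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well solutions of Darcy's equation can be compressed when the permeability is obtained by thresholding a Matérn Gaussian field. For the planar test problem of Bhattacharya, Hosseini, Kovachki and Stuart, the best $d$-dimensional linear space has mean-square error $d^{-1/2}$ in $H^1$ and $d^{-3/2}$ in $L^2$. The best Lipschitz autoencoder with $d$ latent variables has errors $d^{-1}$ and $d^{-3}$. All four rates are sharp up to logarithmic factors, and they hold at every contrast between the phases. More generally, on the unit cube of dimension $n\ge2$, with constant forcing and Matérn smoothness $\nu\ge1$, the two $H^1$ rates are $d^{-1/n}$ and $d^{-\nu/(n-1)}$, again up to logarithms.

The proofs rest on an averaged energy estimate which also yields a regularity theorem on the cube. If the phases are separated by a level set of a $\beta$-Hölder function, then for almost every level the solution belongs to $H^{1+\sigma}$ for all $\sigma<\beta/2$, whatever the contrast. We also show that there exist PCA-Nets of polynomial size attaining the linear rates, and that in $H^1$ uniform finite elements attain the same rate. The results concern approximation and do not address training.

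## 1. Introduction

A surrogate for a parametric partial differential equation (PDE) must represent each solution by finitely many numbers. Reduced basis methods, DeepONet [17] and the PCA-Net of Bhattacharya, Hosseini, Kovachki and Stuart [2] use coordinates in a linear space. However those coordinates are predicted, the error is at least the distance from the solution to that space. Two questions therefore precede any choice of network: how fast does this distance decay with the dimension, and how much is gained by a nonlinear representation?

Both questions are raised in [2]. We answer them for the following problem from that paper, which has since been widely used to compare neural operators [16].

**Example 1.1.** Let $D=(0,1)^2$ and $g\sim\mathcal N(0,(-\Delta+9I)^{-2})$, with Neumann conditions on $\Delta$. Set $a=12$ where $g\ge0$ and $a=3$ elsewhere. The map to be learned sends $a$ to the solution of
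$$-\nabla\cdot(a\nabla u)=f\quad\text{in }D,\qquad u=0\quad\text{on }\partial D,\tag{1.1}$$
with $f=1$.

This example lies outside the theory of [2], because $a\mapsto u$ is not locally Lipschitz from $L^2$ to $H^1$. It also lies outside the regularity theory for smooth interfaces, because the field $g$ just fails to be differentiable.

### 1.1. Literature Review

Lower bounds for linear decoders in terms of the eigenvalues of principal component analysis (PCA) appear in [12, 13]. Lanthaler [12] derives eigenvalue decay from smoothness of the outputs, and proves algebraic complexity bounds for a class of Darcy problems with affinely parametrized coefficients. There is also a large theory based on holomorphic dependence on the coefficient; see [5] and the recent works [9, 18]. It uses expansions of the input that converge in $L^\infty$. Distinct coefficients in Example 1.1 are at $L^\infty$ distance $9$, so no such expansion is available.

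Nonlinear reconstruction is known to outperform linear reconstruction for transport problems with discontinuities [14], and for piecewise smooth functions with regular edges [4]. In Example 1.1 the difficulty is to control the solution near the edges in the first place. For two phases with a Lipschitz interface, Savaré [20] obtains regularity of every order below $3/2$. For general interfaces the standard tool is the higher integrability theorem of Meyers [19], as used in [3]. The resulting exponents degenerate as the contrast grows, and Kellogg's singular solutions [11] show that this cannot be avoided in the worst case.

To our knowledge, sharp rates for Example 1.1 were not known. Le [15] reports fitted spectral exponents between $2.45$ and $2.54$ for the outputs of a related Darcy data set. That data set is not covered by our theorem, which gives the $L^2$ eigenvalue exponent $5/2$ for Example 1.1.

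Several of our tools come from elsewhere. The energy comparison in Lemma 3.4 is familiar from inverse conductivity problems [10]. Averaging a monotone quantity over a scalar shift is the idea behind Wegner's estimate [21], and monotone families also underlie generic regularity for free boundaries [7]. Our moment bound for level sets follows the method used for Gaussian local times [8]. The nonlinear upper bound combines tree coding of an interface, as in [4], a Caccioppoli argument in the spirit of [1], and the passage from finite codebooks to stable autoencoders in [6].

### 1.2. Our Contribution

All results are set on the unit cube of dimension $n\ge2$, at any fixed contrast. Items 2–4 assume constant forcing and a Matérn field of smoothness $\nu\ge1$.

1. We prove that solutions with level-set coefficients have, for almost every threshold, a Sobolev exponent that does not depend on the contrast.
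2. We determine the mean-square PCA error of the solutions in $H^1$ and $L^2$, up to constants for $\nu>1$ and up to logarithms for $\nu=1$.
3. We determine the error of the best Lipschitz autoencoder up to logarithms, in $H^1$ for all $\nu\ge1$ and in $L^2$ for $\nu=1$. In Example 1.1 it is the square of the PCA error in both norms, up to logarithms.
4. We show that the PCA rates are attained by suitable PCA-Nets of polynomial size and, in $H^1$, by finite elements on a uniform mesh.

Section 2 describes the setting. Section 3 states and proves the main theorems. Section 4 treats PCA-Net and finite elements, and Section 5 lists what remains open. Appendix A contains the supporting lemmas on Gaussian fields.

## 2. Setting

### 2.1. Overview

Let $D=(0,1)^n$ with $n\ge2$, and write $s$ for the spatial variable. Put $\mathcal Y_0=L^2(D)$ and $\mathcal Y_1=H_0^1(D)$, with norms $\|v\|_0=\|v\|_{L^2}$ and $\|v\|_1=\|\nabla v\|_{L^2}$.

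Fix $0<a_-<a_+$. A measurable coefficient with values in $[a_-,a_+]$ is called *admissible*, and $u_a$ denotes the corresponding weak solution of (1.1). The energy estimate gives $\|u_a\|_1\le\|f\|_0/a_-$ and
$$\|u_a-u_{\hat a}\|_1\le a_-^{-1}\|(a-\hat a)\nabla u_a\|_0.\tag{2.1}$$
In particular $a\mapsto u_a$ is continuous for the $L^2$ topology on admissible coefficients, which settles questions of measurability.

Fix $\nu\ge1$ and $\tau>0$. With $e_k$ the normalized cosine basis and $\xi_k$ independent standard normal variables, let
$$g=\sum_{k\in\mathbb N_0^n}(\pi^2|k|^2+\tau^2)^{-\nu/2-n/4}\xi_ke_k.$$
Thus $g\sim\mathcal N(0,(-\Delta+\tau^2I)^{-\nu-n/2})$. Unless stated otherwise,
$$f=1,\qquad T=a_-\mathbf 1_{(-\infty,0)}+a_+\mathbf 1_{[0,\infty)},\qquad a=T(g),\qquad u=u_a.\tag{2.2}$$
Example 1.1 has $n=2$ and $\nu=1$.

Constants $c,C>0$ may depend on $n,\nu,\tau,a_\pm$. We write $x_d\lessapprox y_d$ if $x_d\le C(\log d)^Cy_d$ for all large $d$, and $x_d\approx y_d$ if the reverse also holds.

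### 2.2. PCA And Autoencoders On Function Space

For $m\in\{0,1\}$, the PCA error is
$$R_m(d)=\inf_{V\subset\mathcal Y_m,\ \dim V\le d}\mathbb E\|u-\Pi_Vu\|_m^2=\sum_{j>d}\lambda_j^{(m)}.$$
Here $\Pi_V$ is the orthogonal projection, and the $\lambda_j^{(m)}$ are the decreasing eigenvalues of $\mathbb E[u\otimes u]$ on $\mathcal Y_m$. Any method whose outputs lie in a $d$-dimensional space chosen independently of the test input has mean-square error at least $R_m(d)$. This includes spaces learned from training data.

The autoencoder error is
$$A_m(d)=\inf_{F,G}\mathbb E\|u-G(F(u))\|_m^2,$$
where $F:\mathcal Y_m\to\mathbb R^d$ and $G:\mathbb R^d\to\mathcal Y_m$ are $2$-Lipschitz. Some stability condition is needed to exclude space-filling decoders. Our lower bounds hold under a much weaker one.

### 2.3. The Gaussian Field

Let $\omega_\gamma$ denote the modulus of continuity of $\gamma\in C(\overline D)$. For $0<h\le1$, put
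$$\ell(h)=\log^{3/2}(e/h)\quad\text{if }\nu=1,\qquad\ell(h)=1\quad\text{if }\nu>1.$$
Let $\mathcal Q_j$ be the family of closed dyadic subcubes of $\overline D$ of side $2^{-j}$, and let $D_0=[1/8,7/8]^n$. The following facts are proved in Appendix A.

**Lemma 2.1.**

(a) *The mean of $g$ over $D$ is a nondegenerate Gaussian variable, independent of the centered field $g_0=g-\int_Dg$. The law of $g$ has full support in $C(\overline D)$.*

(b) *There is a seminorm $Z$ on $C(\overline D)$, possibly infinite and vanishing on constants, such that*
$$\mathbb P(Z(g)>x)\le Ce^{-cx^2},\qquad\omega_\gamma(h)\le CZ(\gamma)h\ell(h).$$

(c) *Let $J\ge1$, let $P$ be a dyadic cube of side $r\ge2^{-J}$, and put $Y=CJ^{3/2}Z(\gamma)$. There is a polynomial $p$ of degree at most $\nu$ such that*
$$\|\gamma-p\|_{L^\infty(P)}\le Yr^\nu,\qquad\operatorname{osc}_Q(\gamma-p)\le Yr^{\nu-1}h$$
*for every dyadic $Q\subset P$ of side $h\ge2^{-J}$.*

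(d) *For each dyadic cube $P$ of side $r$, one can write $g=g'+\xi\psi$, with $\xi$ standard normal and independent of $g'$. The deterministic function $\psi$ equals a constant $\sigma_P\ge cr^\nu$ on $P$, vanishes at sup-norm distance at least $r/2$ from $P$, and satisfies $Z(\psi)\le C$.*

(e) *For $s,s'\in D_0$ and $\lambda,\lambda'\in\mathbb R$,*
$$\operatorname{Var}\big(\lambda g(s)+\lambda'g(s')\big)\ge c(\lambda+\lambda')^2+c\lambda^2|s-s'|^2.$$
*In particular, the joint density of $g(s)$ and $g(s')$ is at most $C/|s-s'|$.*

## 3. Approximation Theory

Our main result is the following.

**Theorem 3.1.** *Let $n\ge2$, $\nu\ge1$, $\tau>0$ and $0<a_-<a_+$, and let $u$ be given by (2.2).*

(i) *The PCA errors satisfy*
$$R_1(d)\approx d^{-1/n},\qquad R_0(d)\approx d^{-3/n}.$$
*If $\nu>1$, these bounds hold without logarithmic factors. The sine basis attains the upper bounds.*

(ii) *The autoencoder errors satisfy*
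$$A_1(d)\approx d^{-\nu/(n-1)},\qquad d^{-3\nu/(n-1)}\lessapprox A_0(d)\lessapprox d^{-(\nu+2)/(n-1)}.$$
*In particular, $A_0(d)\approx d^{-3/(n-1)}$ when $\nu=1$.*

(iii) *Fix $\alpha\ge1$ and put $\Lambda_d=\exp((\log d)^\alpha)$. The lower bounds in (ii) hold, with constants depending also on $\alpha$, for every approximation $G(\zeta)$ in which $G$ is deterministic and $\Lambda_d$-Lipschitz and $\zeta$ is any random vector in $\mathbb R^d$ with $|\zeta|\le\Lambda_d$.*

For Example 1.1 the mean-square errors are therefore as follows, up to logarithms.

| Norm | Best linear decoder | Best Lipschitz autoencoder |
|---|---|---|
| $H^1$ | $d^{-1/2}$ | $d^{-1}$ |
| $L^2$ | $d^{-3/2}$ | $d^{-3}$ |

**Remark 3.2.** Part (i) gives $\lambda_j^{(m)}\approx j^{-1-(3-2m)/n}$. For the upper bound use $\lambda_{2j}^{(m)}\le R_m(j)/j$. For the lower bound choose an integer $K\lessapprox1$ with $R_m(Kj)\le R_m(j)/2$, so that $\lambda_j^{(m)}\ge R_m(j)/(2Kj)$.

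The estimate behind Theorem 3.1 also has a deterministic consequence, which allows fractal interfaces and more than two phases.

**Theorem 3.3.** *Let $T:\mathbb R\to[a_-,a_+]$ be nondecreasing, $f\in L^2(D)$, and $\gamma\in C^{0,\beta}(\overline D)$ with $0<\beta\le1$. For almost every $t\in\mathbb R$,*
$$u_{T(\gamma+t)}\in H^{1+\sigma}(D)\qquad\text{for all }\sigma<\beta/2.$$

Exceptional thresholds do occur. In the plane, $\gamma(s)=(s_1-\frac12)(s_2-\frac12)$ and $t=0$ give a checkerboard. For suitable $f$, the Sobolev exponent of that solution tends to $1$ as the contrast grows [11].

The idea of the proofs is as follows. Shifting the threshold changes the total energy monotonically, and the change controls the energy in the layer that switches phase. Since the total change is bounded, a thin layer carries little energy for most thresholds. This gives the upper bounds.

For the lower bounds we use conservation of flux. It forces $\Delta u$ to have a nonzero singular part on the interface, and the layer estimate prevents that part from concentrating. An accurate approximation of $u$ must then reveal the position of much of the interface.

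### 3.1. Regularity For Almost Every Threshold

Until Corollary 3.6, $T$ and $f$ are as in Theorem 3.3. For $\gamma\in C(\overline D)$ and $\delta\ge0$, define
$$W(\gamma,\delta)=\int_D\big(T(\gamma+\delta)-T(\gamma-\delta)\big)|\nabla u_{T(\gamma)}|^2.$$

**Lemma 3.4.** *For every $\gamma$ and $\delta$,*
$$\int_{\mathbb R}W(\gamma+t,\delta)\,dt\le4a_+a_-^{-2}\|f\|_0^2\,\delta.$$

*Proof.* Let $\mathcal C(a)=\int fu_a=\int a|\nabla u_a|^2$, so that $0\le\mathcal C(a)\le\|f\|_0^2/a_-$. Take admissible $a_1\le a_2$, with solutions $u_1,u_2$. Expanding the last square below and using the two weak formulations gives
$$\mathcal C(a_1)-\mathcal C(a_2)=\int(a_2-a_1)|\nabla u_2|^2+\int a_1|\nabla(u_1-u_2)|^2.$$
Since $a_2-a_1\le(a_+/a_-)a_1$, it follows that
$$\int(a_2-a_1)|\nabla u_i|^2\le\frac{2a_+}{a_-}\big(\mathcal C(a_1)-\mathcal C(a_2)\big),\qquad i=1,2.$$
In particular $\varphi(t)=\mathcal C(T(\gamma+t))$ is nonincreasing. Apply the inequality to the shifts $(t-\delta,t)$ with $i=2$, and to $(t,t+\delta)$ with $i=1$. Adding, we obtain
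$$W(\gamma+t,\delta)\le\frac{2a_+}{a_-}\big(\varphi(t-\delta)-\varphi(t+\delta)\big).$$
The integral over $t$ of the last difference is $2\delta(\varphi(-\infty)-\varphi(\infty))$. ∎

For $v\in H_0^1(D)$ with sine coefficients $\hat v_k$, put
$$\mathcal K(v,h)=\sum_{k\in\mathbb N^n}\min(1,h^2|k|^2)\,|k|^2\hat v_k^2.$$

**Lemma 3.5.** *For $0<h\le1$,*
$$\mathcal K(u_{T(\gamma)},h)\le Ch^2\|f\|_0^2+CW(\gamma,\omega_\gamma(h)).$$

*Proof.* Write $a=T(\gamma)$ and $v=u_a$. Extend $v,f$ oddly and $\gamma,a$ evenly in each variable to the torus $(\mathbb R/2\mathbb Z)^n$. The equation holds on the torus, and the modulus of continuity of $\gamma$ does not increase.

For $|y|\le h$, the function $w=v(\cdot+y)-v$ satisfies
$$\int a(\cdot+y)|\nabla w|^2=\int f\,\big(w(\cdot-y)-w\big)-\int\big(a(\cdot+y)-a\big)\nabla v\cdot\nabla w.$$
The first term on the right is at most $h\|f\|_{L^2}\|\nabla w\|_{L^2}$. By monotonicity of $T$,
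$$|a(\cdot+y)-a|^2\le a_+\big(T(\gamma+\omega_\gamma(h))-T(\gamma-\omega_\gamma(h))\big).$$
Hence $\|\nabla w\|_{L^2}^2\le Ch^2\|f\|_0^2+CW(\gamma,\omega_\gamma(h))$. Now average over $|y|\le h$ and use Parseval's identity. The average of $|e^{i\pi k\cdot y}-1|^2$ is at least $c\min(1,h^2|k|^2)$. ∎

*Proof of Theorem 3.3.* On a bounded interval $I$, the two lemmas give $\int_I\mathcal K(u_{T(\gamma+t)},h)\,dt=O(h^\beta)$. For $0<\sigma<\beta/2$, the sum $\sum_{j\ge0}2^{2\sigma j}\mathcal K(u_{T(\gamma+t)},2^{-j})$ is therefore finite for almost every $t$. It controls the squared $H^{1+\sigma}$ norm of the periodic extension. Take a sequence $\sigma\uparrow\beta/2$. ∎

We now return to the model (2.2).

**Corollary 3.6.** *If $\delta>0$ is deterministic, or is a function of $g_0$, then*
$$\mathbb E\int_{\{|g|\le\delta\}}(1+|\nabla u|^2)\le C\,\mathbb E\delta.\tag{3.1}$$
*Moreover,*
$$\mathbb E\,\mathcal K(u,h)\le Ch\ell(h).\tag{3.2}$$

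*Proof.* Conditionally on $g_0$, the mean of $g$ has a fixed bounded density. This gives $\mathbb P(|g(s)|\le\delta)\le C\mathbb E\delta$ and, by Lemma 3.4, $\mathbb EW(g,2\delta)\le C\mathbb E\delta$. Since $T(g+2\delta)-T(g-2\delta)=a_+-a_-$ on $\{|g|\le\delta\}$, we obtain (3.1). For (3.2), note that $\omega_g(h)$ is a function of $g_0$, and use Lemmas 3.5 and 2.1(b). ∎

### 3.2. PCA And Approximation

*Proof of the upper bounds in Theorem 3.1(i).* Put $h=d^{-1/n}$. The sines with $|k|\le1/h$ span a space $V$ of dimension at most $d$, and
$$\|u-\Pi_Vu\|_m^2\le Ch^{2-2m}\mathcal K(u,h).$$
By (3.2), $R_m(d)\le Ch^{3-2m}\ell(h)$. ∎

All our lower bounds use the following discretization of the singular part of $\Delta u$. Fix a nonnegative $\chi\in C_c^\infty((-1,1)^n)$ whose integer translates sum to one. For $h\le1/8$, set
$$\mathcal G=h\mathbb Z^n\cap D_0,\qquad M=h^{1-n},\qquad\ell=\ell(h),\qquad\chi_z=\chi((\cdot-z)/h).$$
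Define a linear map $L:L^2(D)\to\mathbb R^{\mathcal G}$ and a random vector $b$ by
$$(Lv)_z=-M\int v\,\Delta\chi_z,\qquad b_z=(Lu)_z-M\int\chi_z/a.$$
The scaling is chosen so that an interface produces about $M$ entries of size about one. We use $|\cdot|$ for both Euclidean norm and cardinality.

**Lemma 3.7.** *There are constants $c_0>0$, $C_0\ge1$ and an event $\Omega_0$ of probability $p_0>0$, all independent of $h$, with the following properties. Put*
$$\delta=C_0h\ell,\qquad\Gamma=\{z\in\mathcal G:|g(z)|\le\delta\}.$$

(a) *On $\Omega_0$, the vector $b$ vanishes outside $\Gamma$, and $\sum_zb_z\ge c_0M$.*

(b) $\mathbb E[\mathbf 1_{\Omega_0}|b|^2]+\mathbb E|\Gamma|\le CM\ell$.

(c) *If $\mathbb E\|u-\hat u\|_m^2=\epsilon h^{3-2m}$ for a random element $\hat u$ of $\mathcal Y_m$, then $\mathbb E|b-L\hat u|^2\le CM(\epsilon+h)$.*

*Proof.* Let $\Omega_0$ be the event that $g>0$ on $[1/3,2/3]^n$, that $g<0$ outside $(1/4,3/4)^n$, and that $Z(g)\le Z_0$. By Lemma 2.1(a,b), it has positive probability when $Z_0$ is large.

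If $g$ has no zero in $z+[-h,h]^n$, then $a$ is constant there, and testing (1.1) with $\chi_z$ gives $b_z=0$. If $g$ does have a zero there, then on $\Omega_0$ we have $|g|\le\delta$ throughout that cube, provided $C_0$ is large.

The function $\eta=\sum_{z\in\mathcal G}\chi_z$ equals one on $[1/4,3/4]^n$. On $\Omega_0$ we therefore have $a=a_-$ wherever $\nabla\eta\ne0$, so $\int\nabla u\cdot\nabla\eta=a_-^{-1}\int\eta$. Consequently
$$\sum_zb_z=M\int\eta\,(a_-^{-1}-a^{-1})\ge3^{-n}(a_-^{-1}-a_+^{-1})M.$$
This proves (a).

Cauchy–Schwarz, preceded by an integration by parts for the second bound, gives
$$|(Lv)_z|^2\le CMh^{-3}\int_{\operatorname{supp}\chi_z}v^2,\qquad|(Lv)_z|^2\le CMh^{-1}\int_{\operatorname{supp}\chi_z}|\nabla v|^2.$$
The supports have bounded overlap. Also $|b_z-(Lu)_z|\le Ch$, so $|b-Lu|^2\le CMh$. This proves (c), and it shows that on $\Omega_0$
$$|b|^2\le CMh^{-1}\int_{\{|g|\le\delta\}}|\nabla u|^2+CMh.$$
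Part (b) follows from (3.1) and $\mathbb E|\Gamma|\le Ch^{-n}\delta$. ∎

*Proof of the lower bounds in Theorem 3.1(i).* We construct a random vector that correlates with $b$ but has a small projection onto every fixed subspace of low dimension. Let $t=C_1\ell\delta$ and
$$\theta_z=\frac12\int_{1\le|\lambda|\le2}e^{i\lambda g(z)/t}\,d\lambda.$$
This number is real, and $|\theta_z-1|\le2\delta/t$ for $z\in\Gamma$. By Lemma 3.7(a,b) and Cauchy–Schwarz, $\mathbb E[\mathbf 1_{\Omega_0}\sum_z|b_z|]\le CM\ell$. For large $C_1$, therefore,
$$\mathbb E[\mathbf 1_{\Omega_0}\langle b,\theta\rangle]\ge p_0c_0M-CM/C_1\ge cM.\tag{3.3}$$

The Gaussian characteristic function and Lemma 2.1(e) give
$$0\le\mathbb E\theta_z\theta_{z'}\le Ct\exp(-c|z-z'|^2/t^2).$$
Since $t\ge h$, every row sum of this matrix is at most $Ct(t/h)^n$, and so is its operator norm. Thus, for every deterministic orthogonal projection $\Pi$ of rank at most $d$,
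$$\mathbb E|\theta|^2\le CM\ell^2,\qquad\mathbb E|\Pi\theta|^2\le CM\,dh^n\ell^{2n+2}.\tag{3.4}$$

Let $\dim V\le d$, write $\mathbb E\|u-\Pi_Vu\|_m^2=\epsilon h^{3-2m}$, and let $\Pi$ project onto $LV$. Then
$$\langle b,\theta\rangle\le|b|\,|\Pi\theta|+|b-L\Pi_Vu|\,|\theta|.$$
Take expectations on $\Omega_0$ and divide by $M$. By (3.3), (3.4) and Lemma 3.7,
$$c\le C(dh^n\ell^{2n+3})^{1/2}+C\ell(\epsilon+h)^{1/2}.$$
Choose $h$ so that $dh^n\ell(h)^{2n+3}$ equals a sufficiently small constant. For large $d$ we obtain $\epsilon\ge c\ell^{-2}$, and hence $R_m(d)\ge ch^{3-2m}\ell^{-2}$. This is the claimed bound. When $\nu>1$ we have $\ell=1$, so no logarithm appears. ∎

### 3.3. Autoencoders And Approximation

We first approximate $u$ by the nearest element of a finite deterministic set $\mathcal V$, called a codebook. Write $\operatorname{dist}_m$ for distance in $\mathcal Y_m$.

**Proposition 3.8.** *Every codebook with $\log|\mathcal V|\le d$ satisfies*
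$$\mathbb E\operatorname{dist}_m(u,\mathcal V)^2\gtrapprox d^{-\nu(3-2m)/(n-1)}.$$

*Proof.* Use the notation of Lemma 3.7, with $h$ small. Let $\hat u$ be a nearest codeword and write $\mathbb E\|u-\hat u\|_m^2=\epsilon h^{3-2m}$. We show that, for a small constant $c_1$,
$$\epsilon+h\le c_1\ell^{-3}\quad\Longrightarrow\quad\log|\mathcal V|\ge c(h\ell)^{-(n-1)/\nu}\ell^{-4}.\tag{3.5}$$
The proposition follows by choosing $h$ so that the last expression equals $2d$.

*Step 1: separated nodes.* Choose a dyadic length $\rho$ with $\rho^\nu$ comparable to a large constant multiple of $\delta$. Then $\rho\ge h$. Assign each node to one dyadic cube $P$ of side $\rho$ containing it; intersections with $P$ below refer to this assignment. Call a set of nodes *separated* if its nodes belong to distinct cubes at mutual sup-norm distance at least $\rho$. Applying Lemma 2.1(d) to one node at a time gives, for every fixed separated set $B$,
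$$\mathbb P(B\subset\Gamma)\le(C\delta\rho^{-\nu})^{|B|}\le2^{-8|B|}.\tag{3.6}$$

Put $q=(\rho/h)^{n-1}$. For $z\ne z'$, Lemma 2.1(e) gives $\mathbb P(z,z'\in\Gamma)\le C\delta^2/|z-z'|$. Since $n\ge2$, summation yields
$$\mathbb E\sum_P|\Gamma\cap P|^2\le Ch^{-n}(\delta+\delta^2q/h)\le CMq\ell^2.$$
By Markov's inequality there is an event $\Omega_1\subset\Omega_0$, of probability at least $p_0/2$, on which
$$|b|^2+|\Gamma|\le C_2M\ell,\qquad\sum_P|\Gamma\cap P|^2\le C_2Mq\ell^2,\qquad|b-L\hat u|^2\le C_2M(\epsilon+h).$$

*Step 2: the codeword locates the interface.* Work on $\Omega_1$, and set
$$\kappa=\frac{c_0}{4C_2\ell},\qquad M_0=\frac{c_0^2M}{8C_2\ell},\qquad S=\{z:|(L\hat u)_z|\ge\kappa\}.$$
The entries with $|b_z|<2\kappa$ contribute at most $c_0M/2$ to $\sum_zb_z$. By Cauchy–Schwarz, at least $2M_0$ entries satisfy $|b_z|\ge2\kappa$. If $c_1$ is small, at most $M_0$ entries satisfy $|b_z-(L\hat u)_z|\ge\kappa$. Since $b$ vanishes outside $\Gamma$,
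$$|S\cap\Gamma|\ge M_0\ge|S\setminus\Gamma|.\tag{3.7}$$

*Step 3: thinning.* Let $q'=\lceil4C_2Mq\ell^2/M_0\rceil\le Cq\ell^3$. The cubes with $|\Gamma\cap P|>q'$ together contain at most $M_0/4$ nodes of $\Gamma$. Obtain $S'$ from $S$ by discarding every cube that contains more than $8q'$ nodes of $S$. This removes at most $M_0/4+|S|/8$ nodes of $S\cap\Gamma$. By (3.7),
$$|S'\cap\Gamma|\ge\tfrac12|S\cap\Gamma|\ge|S'|/8+M_0/4.$$
Partition $S'$ into $K=2^{n+3}q'$ separated classes, according to the parity of the cube's coordinates and the rank of the node within its cube. These classes depend only on the codeword. On $\Omega_1$, one of them, say $S''$, satisfies
$$|S''\cap\Gamma|\ge|S''|/8+k_0,\qquad k_0=\frac{M_0}{4K}\ge c\rho^{1-n}\ell^{-4}.$$

For a fixed class, (3.6) and a union bound over its subsets show that this has probability at most $2^{-8k_0}$. Hence $p_0/2\le|\mathcal V|K2^{-8k_0}$. Since $\log K\le C\log(1/h)$, this proves (3.5). ∎

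For the upper bound, fix a large integer $J$. For $j\le J$, call $Q\in\mathcal Q_j$ *undecided* if
$$\min_Q|g|\le J^32^{-j\nu}.$$
The parent of an undecided cube is undecided. Let $X_j$ be the number of undecided cubes in $\mathcal Q_j$. Lemma A.1 shows that, with probability at least $1-Ce^{-cJ^2}$,
$$Z(g)\le J\qquad\text{and}\qquad X_j\le CJ^72^{j(n-1)}\quad\text{for all }j\le J.\tag{3.8}$$

**Proposition 3.9.** *Let $\rho=2^{-J}$. There is a codebook $\mathcal V\subset H_0^1(D)$ such that, for $m=0,1$,*
$$\log|\mathcal V|\le CJ^8\rho^{1-n},\qquad\mathbb E\operatorname{dist}_m(u,\mathcal V)^2\le CJ^3\rho^{\nu+2-2m}.$$

*Proof.* Suppose that $g$ satisfies (3.8), and let $U$ be the union of the undecided cubes of $\mathcal Q_J$. For a small constant $\epsilon_0$, partition $D$ into the maximal dyadic cubes $P$ whose side either equals $\rho$ or is at most $\epsilon_0\operatorname{dist}(P,U)$. Call this the graded mesh. The parent of any of its cubes lies within $1/\epsilon_0$ side lengths of an undecided cube of the same level. The mesh therefore has at most $1+C\sum_jX_j$ cubes.

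Assign to $g$ a code that records:

1. the undecided cubes at every level;
2. the sign of $g$ on each maximal cube that is not undecided;
3. on each undecided cube of $\mathcal Q_J$, a polynomial within $J^3\rho^\nu$ of $g$;
4. the mean of $u$ on each cube of the graded mesh, rounded to a grid of spacing $\rho^{\nu+1}$.

The polynomials exist by Lemma 2.1(c). Since $|g|\le CJ^3$ on an undecided cube, they can be taken from a fixed net with $2^{CJ}$ elements. The means are bounded by $C\rho^{-n/2}$. Every entry thus takes $O(J)$ bits, and there are at most $\exp(CJ^8\rho^{1-n})$ codes. For each code that occurs, choose one field having that code and put its solution in $\mathcal V$. Include also the zero function.

Let $\tilde g$ be the chosen field with the same code as $g$, let $\tilde a=T(\tilde g)$, and put $w=u-u_{\tilde a}$. Then $a=\tilde a$ outside $U$, and $|g-\tilde g|\le2J^3\rho^\nu$ on $U$. By (2.1),
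$$\|w\|_1^2\le C\int_{\{|g|\le2J^3\rho^\nu\}}|\nabla u|^2.\tag{3.9}$$

If $U$ is empty then $w=0$. Otherwise let $\varrho(s)=\operatorname{dist}(s,U)$. The gradient of $\varrho^2w\in H_0^1(D)$ vanishes on $U$. Subtracting the two equations therefore gives $\int a\nabla w\cdot\nabla(\varrho^2w)=0$, and hence
$$\int\varrho^2|\nabla w|^2\le4(a_+/a_-)\|w\|_0^2.$$
The Poincaré inequality on the cubes of the graded mesh gives
$$\|w\|_0^2\le\rho^{2\nu+2}+C\int(\rho^2+\epsilon_0^2\varrho^2)|\nabla w|^2.$$
For small $\epsilon_0$, the last two inequalities imply
$$\|w\|_0^2\le2\rho^{2\nu+2}+C\rho^2\|w\|_1^2.\tag{3.10}$$
Take expectations in (3.9) and (3.10) and apply (3.1). The fields violating (3.8) contribute at most $Ce^{-cJ^2}$, because $\|u\|_m\le C$. ∎

*Proof of Theorem 3.1(ii) and (iii).* For the upper bounds we use the argument of [6]. Choose $J$ as large as possible so that the bound on $\log|\mathcal V|$ in Proposition 3.9 is at most $cd$. Then $\rho\approx d^{-1/(n-1)}$. The Johnson–Lindenstrauss lemma provides $F:\mathcal V\to\mathbb R^d$ with
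$$\tfrac12\|v-v'\|_m\le|F(v)-F(v')|\le\|v-v'\|_m.$$
By Kirszbraun's theorem, $F$ extends to a $1$-Lipschitz map on $\mathcal Y_m$, and its inverse extends to a $2$-Lipschitz map $G$ on $\mathbb R^d$. Thus $\|u-G(F(u))\|_m\le3\operatorname{dist}_m(u,\mathcal V)$, which gives the upper bounds.

For (iii), take a $\Lambda_d^{-1}d^{-2\nu}$-net of the ball of radius $\Lambda_d$ in $\mathbb R^d$. Its image under $G$ is a codebook with $\log|\mathcal V|\lessapprox d$ and
$$\operatorname{dist}_m(u,\mathcal V)\le\|u-G(\zeta)\|_m+d^{-2\nu}.$$
Proposition 3.8 gives the claim, since $d^{-4\nu}$ is negligible compared with its lower bound. The lower bounds in (ii) are a special case: translate the latent space so that $F(0)=0$, and take $\zeta=F(u)$. ∎

## 4. Consequences For Numerical Methods

A PCA-Net [2] projects the input onto $d_{\mathcal X}$ empirical principal components in $L^2(D)$ and applies a neural network. It interprets the result as coordinates in $d_{\mathcal Y}$ empirical principal components of the output. Both bases are computed from $N$ independent samples.

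**Theorem 4.1.** *Assume the setting of Theorem 3.1.*

(i) *The piecewise linear Galerkin solution $u_h$ on a uniform simplicial mesh of width $h$, computed from one value of $a$ per simplex, satisfies*
$$\mathbb E\|u-u_h\|_1^2\le Ch\ell(h).$$
*With $d$ unknowns, this error is $\lessapprox R_1(d)$.*

(ii) *There is an exponent $e_n$, depending only on $n$, with the following property. For $m\in\{0,1\}$ and $d\ge2$, there is a PCA-Net $\Psi_{NN}$ with $d_{\mathcal Y}=d$, with $d_{\mathcal X},N\le d^{e_n}$, and with a data-dependent ReLU network of at most $Cd^{e_n}$ weights, such that*
$$R_m(d)\le\mathbb E\|\Psi_{NN}(a)-u\|_m^2\le R_m(d)+Cd^{-2}=(1+o(1))R_m(d).$$
*The expectation is over the samples and an independent test input.*

*Proof.* Split the sine series of $u$ at frequency $1/h$ and apply the usual $H^2$ finite element estimate to the low frequencies. This shows that the squared best approximation error in $H^1$ is at most $C\mathcal K(u,h)$. By Céa's lemma and (2.1), the Galerkin solution for any admissible $\hat a$ satisfies
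$$\|u-u_h\|_1^2\le C\mathcal K(u,h)+C\|(a-\hat a)\nabla u\|_0^2.\tag{4.1}$$
The simplices on which $a$ is not constant lie in $\{|g|\le C\omega_g(h)\}$. Part (i) now follows from Corollary 3.6 and Theorem 3.1(i).

For (ii) we use the bound of [2, Section 3.1]. For a measure with finite fourth moment, the expected projection error of rank-$r$ empirical PCA exceeds the optimal error by at most $C\sqrt{r/N}$, where $C$ depends only on the measure.

Piecewise constant approximation and (3.1) show that the optimal input error is at most $Cd_{\mathcal X}^{-1/(2n)}$. Take
$$h=d^{-3},\qquad d_{\mathcal X}=d^{2n(3n+2)},\qquad N=d_{\mathcal X}^2.$$
We have not optimized these choices. The empirical input projection $\Pi_{\mathcal X}$ then satisfies $\mathbb E\|a-\Pi_{\mathcal X}a\|_0^2\le Ch^nd^{-2}$.

Define $\hat a$ by averaging $\Pi_{\mathcal X}a$ over each simplex and clipping to $[a_-,a_+]$. A ReLU network computes these values exactly from the PCA coordinates. On simplices where $a$ is constant,
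$$|a-\hat a|^2\le Ch^{-n}\|a-\Pi_{\mathcal X}a\|_0^2.$$
The other simplices are handled as in (i). Since $\|u\|_1\le C$, inequality (4.1) gives $\mathbb E\|u-u_h\|_1^2\le Cd^{-2}$.

In an $H_0^1$-orthonormal basis, the stiffness matrix is linear in $\hat a$ and has spectrum in $[a_-,a_+]$. Richardson iteration with step $1/a_+$ is a contraction, has bounded iterates, and reaches accuracy $1/d$ in $O(\log d)$ steps. A product of bounded numbers can be approximated within $\varepsilon$ by a ReLU network with $O(\log(1/\varepsilon))$ weights [23]. Taking $\varepsilon$ to be a small enough power of $1/d$, depending only on $n$, yields a network of polynomial size whose output $\tilde u$ satisfies $\|\tilde u-u_h\|_1\le C/d$.

A final linear layer applies the empirical output projection $\Pi_{\mathcal Y}$. By orthogonality,
$$\|u-\Pi_{\mathcal Y}\tilde u\|_m^2\le\|u-\Pi_{\mathcal Y}u\|_m^2+\|u-\tilde u\|_m^2.$$
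Taking expectations gives the upper bound. Finally $d^{-2}=o(R_m(d))$ by Theorem 3.1(i). ∎

## 5. Conclusion

For Darcy flow in thresholded Matérn media with $\nu\ge1$, adapting a linear basis to the data does not improve on the convergence exponent of the sine basis, however smooth the underlying field is. Stable nonlinear decoders do improve the exponent, and their advantage grows without bound with $\nu$. None of these exponents depends on the contrast, because the energy near the interface is controlled on average over the threshold.

Several questions remain open. We have not identified the logarithmic factors, or the exact $L^2$ autoencoder exponent for $\nu>1$. Theorem 3.3 applies to rougher fields, but our lower bounds do not cover $\nu<1$. Corollary 3.6 uses the constant mode of $g$, which is present in the measure defined in [2]; samplers that remove this mode need a further argument. Finally, the autoencoders of Theorem 3.1 and the networks of Theorem 4.1 are only shown to exist. It would be valuable to know whether training can find them.

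## Appendix A. Supporting Lemmas

*Proof of Lemma 2.1.* (a) The mean is the term $k=0$ of the series. The Cameron–Martin space $\mathcal H$ has norm $\|(\tau^2-\Delta)^{\nu/2+n/4}\psi\|_0$. It contains the cosine polynomials, which are dense in $C(\overline D)$, so the law has full support.

(b) Let $\gamma^{(j)}$ be the part of the cosine series of $\gamma$ with $2^j\le|k|<2^{j+1}$, and define
$$Z(\gamma)=\sup_{j\ge0}2^{j\nu}(j+1)^{-1/2}\|\gamma^{(j)}\|_\infty.$$
The pointwise variance of $g^{(j)}$ is at most $C2^{-2j\nu}$. By Bernstein's inequality for trigonometric polynomials, its supremum norm is at most twice its maximum modulus on a grid of $C2^{jn}$ points. A union bound over the grid points and over $j$ gives the tail estimate. Bernstein's inequality also gives
$$\omega_\gamma(h)\le CZ(\gamma)\sum_j2^{-j\nu}\sqrt{j+1}\min(1,2^jh)\le CZ(\gamma)h\ell(h).$$

(c) Split $\gamma$ into a low part, consisting of its mean and the blocks with $2^j\le1/r$, and the remaining high part. Let $p$ be the Taylor polynomial of degree $i=\lfloor\nu\rfloor$ of the low part at the center of $P$. The derivatives of order $i+1$ of the low part are bounded by $C\sqrt JZ(\gamma)r^{\nu-i-1}$. This gives both estimates for the Taylor remainder.

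The high part is bounded by $C\sqrt JZ(\gamma)r^\nu$. Its oscillation on $Q$ is at most
$$CZ(\gamma)\sum_{2^j>1/r}2^{-j\nu}\sqrt{j+1}\min(1,2^jh)\le CJ^{3/2}Z(\gamma)r^{\nu-1}h.$$

(d) Take a tensor product $\psi_P$ of smooth cutoffs at scale $r$, equal to one on $P$ and zero at distance at least $r/2$ from $P$. Since $P$ is dyadic, each factor is constant near $0$ and near $1$. The even periodic extension of $\psi_P$ is therefore smooth, and
$$\|(\tau^2-\Delta)^i\psi_P\|_0\le C_ir^{n/2-2i}$$
for integers $i\ge0$. Interpolation gives $\|\psi_P\|_{\mathcal H}\le Cr^{-\nu}$. Set $\psi=\psi_P/\|\psi_P\|_{\mathcal H}$ and split off the Gaussian coordinate along this unit vector. Cauchy–Schwarz gives $\|\psi^{(j)}\|_\infty\le C2^{-j\nu}$, so $Z(\psi)\le C$.

(e) Keeping only the modes $1$ and $\cos(\pi s_i)$ bounds the variance below by
$$c(\lambda+\lambda')^2+c\sum_i(\lambda\cos\pi s_i+\lambda'\cos\pi s_i')^2.$$
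This controls $\lambda^2\sum_i(\cos\pi s_i-\cos\pi s_i')^2$, which is at least $c\lambda^2|s-s'|^2$ on $D_0$. The covariance determinant is consequently at least $c|s-s'|^2$, which gives the density bound. ∎

**Lemma A.1.** *For large $J$, the bounds (3.8) hold with probability at least $1-Ce^{-cJ^2}$.*

*Proof.* Fix $j\le J$ and put $h=2^{-j}$. We use the following consequence of the tube estimate in [22]. A level set of a nonconstant polynomial of degree at most $\nu$ meets at most $C(r/h)^{n-1}$ cubes of $\mathcal Q_j$ inside a dyadic cube of side $r\ge h$.

*Step 1: one cube.* Let $P$ be a dyadic cube of side $r\ge h$, and let $X_P$ count the undecided cubes of $\mathcal Q_j$ inside it. Write $g=g'+\xi\psi$ as in Lemma 2.1(d), and fix $g'$. Apply Lemma 2.1(c) to $g'$, obtaining $p$ and $Y$.

Choose a point $s_Q$ in each cube $Q\subset P$ of $\mathcal Q_j$. If $Q$ is undecided, then $-\xi\sigma_P$ lies within distance
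$$\varepsilon=(Y+J^3)r^{\nu-1}h$$
of the interval $p(Q)+(g'-p)(s_Q)$.

Let $I$ be an interval of length $\sigma_P$, and let $I'$ be its $Yr^\nu$-neighborhood. The values $-\xi\sigma_P\in I$ for which $Q$ is undecided have measure at most $2\varepsilon+\operatorname{Leb}(p(Q)\cap I')$. Integrating the level set bound over $I'$ gives
$$\sum_Q\operatorname{Leb}(p(Q)\cap I')\le C\operatorname{Leb}(I')(r/h)^{n-1},$$
and this is trivially true when $p$ is constant. Since $\sigma_P\ge cr^\nu$, the integral of $X_P$ over any unit interval of $\xi$ is at most $C(Y+J^3)(r/h)^{n-1}$.

Let $C_3$ be the bound on $Z(\psi)$. Summing over unit intervals against the Gaussian density, we obtain
$$\mathbb E_\xi[e^{C_3|\xi|}X_P]\le CJ^3(1+Z(g'))(r/h)^{n-1}.$$
Now let $1\le i\le k$ be integers. We have $|Z(g)-Z(g')|\le C_3|\xi|$, and $1+x\le ke^{x/k}$ for $x\ge0$. Therefore
$$\mathbb E_\xi[e^{-iZ(g)/k}X_P]\le CkJ^3(r/h)^{n-1}\,\mathbb E_\xi e^{-(i-1)Z(g)/k}.\tag{A.1}$$

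*Step 2: moments.* Expand $X_j^{i-1}$ as a sum, over tuples $Q_1,\dots,Q_{i-1}\in\mathcal Q_j$, of the indicators that all these cubes are undecided. Fix such a tuple. Call a dyadic cube $P$ of side $r\ge h$ *free* if its sup-norm distance from every cube of the tuple is at least $r/2$.

At each level at most $Ck$ cubes are not free. Hence there are at most $Ck$ maximal free cubes at each level, and together they contain all but $Ck$ cubes of $\mathcal Q_j$. For a free cube $P$, the indicator of the tuple depends only on $g'$, so we may multiply (A.1) by it and take expectations.

Sum over the maximal free cubes and then over the tuples. Since $\sum_r(r/h)^{n-1}\le Ch^{1-n}$ over dyadic $r\le1$, this gives
$$\mathbb E[e^{-iZ(g)/k}X_j^i]\le Ck^2J^3h^{1-n}\,\mathbb E[e^{-(i-1)Z(g)/k}X_j^{i-1}].$$
Take $k=J^2$ and iterate to obtain $\mathbb E[e^{-Z(g)}X_j^k]\le(CJ^7h^{1-n})^k$. By Markov's inequality,
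$$\mathbb P\big(Z(g)\le J,\ X_j\ge eCJ^7h^{1-n}\big)\le e^{J-J^2}.$$
A union bound over $j\le J$, together with Lemma 2.1(b), completes the proof. ∎
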